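\documentclass[letterpaper,11pt,onecolumn,draftcls]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PW}{\mathcal{PW}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\di}[1]{\,\mathrm{d}#1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}

\title{A Dichotomy Between Uniform Convergence and Strong Divergence for System Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of stable linear time-invariant systems by symmetrically truncated sampling series, for complex-valued inputs in the Paley--Wiener spaces $\PW_\sigma^1$, $0<\sigma\le\pi$. For the Hilbert transform, an input is known for which the peak value of the approximation diverges strongly, that is, along every subsequence. We prove that such an input exists for every stable system whose approximation fails to converge uniformly for at least one input. For each $\eta>0$, the peak value can be kept, up to an additive constant, above the norm of the $N$th approximation operator divided by $(\log\log N)^{2+\eta}$. For the class of systems where these norms grow like $\log N$, we find the guaranteed speed exactly: if $\epsilon_N$ is non-increasing, then $\epsilon_N\log N$ can be exceeded for every system in the class if and only if $\sum\epsilon_N/(N\log N)<\infty$. In the case of oversampling, one input serves for all oversampling factors and all integrable bandlimited reconstruction kernels.
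\end{abstract}

\section{Introduction}

A digital implementation of an analog system has to compute the system output from samples of the input. For bandlimited inputs of finite energy this can be done with the Shannon sampling series
\begin{equation*}
  \sum_{k=-\infty}^{\infty} f(k)\frac{\sin(\pi(t-k))}{\pi(t-k)},
\end{equation*}
because a stable linear time-invariant (LTI) system may be applied to it term by term. On the larger Paley--Wiener space $\PW_\pi^1$, the peak values of the resulting partial sums can be unbounded.

One may hope to avoid this by adapting the number of samples to the input. Strong divergence, where the peak values tend to infinity along the full sequence, excludes such a remedy. Boche and Farrell \cite{BF} proved strong divergence for the Shannon sampling series. Boche and M\"onich \cite{BM} proved it for the Hilbert transform, with and without oversampling, and determined its speed. They also asked for a characterization of the cases in which strong divergence cannot occur.

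In this paper we give this characterization for the peak value of the truncated sampling series of an arbitrary stable LTI system. Either the approximation converges uniformly for all inputs, or it diverges strongly for some input. We also prove a lower bound on the divergence speed that is valid for all systems, and a sharp test for the class of systems whose approximation operators have the largest possible growth. The results carry over to oversampling with general kernels, and they contain the theorem of Boche and M\"onich on the Hilbert transform.

After fixing the notation, we describe the problem and the earlier work in Section~\ref{sec:problem}. The dichotomy is proved in Section~\ref{sec:dichotomy}, the speed is treated in Section~\ref{sec:speed}, and oversampling in Section~\ref{sec:kernels}.

\section{Notation}

All functions and sequences are complex valued. For $p\in\{1,2\}$, the space $\PW_\sigma^p$ consists of the functions $f(t)=\frac1{2\pi}\int_{-\sigma}^{\sigma}\hat f(\xi)\e^{i\xi t}\di\xi$ with $\hat f\in L^p[-\sigma,\sigma]$, and $\norm f_{\PW_\sigma^p}^p=\frac1{2\pi}\int_{-\sigma}^\sigma\abs{\hat f}^p$. The Bernstein space $\mathcal B_\sigma^1$ consists of the continuous functions in $L^1(\R)$ whose Fourier transform vanishes outside $[-\sigma,\sigma]$. The distance from $\xi$ to $2\pi\Z$ is $\abs\xi_\circ$. The letter $C$ stands for positive constants that may change from line to line. They are absolute unless we indicate otherwise.

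Let $\A$ be the space of sequences $c(k)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat c(\xi)\e^{ik\xi}\di\xi$, $k\in\Z$, where $\hat c$ is $2\pi$-periodic and $\norm c_\A=\frac1{2\pi}\int_{-\pi}^\pi\abs{\hat c}<\infty$. Writing $\norm\cdot_p$ for the $\ell^p$-norm, we have
\begin{equation*}
  \norm{bc}_\A\le\norm b_\A\norm c_\A,\qquad \norm{b*c}_\A\le\norm b_2\norm c_2,\qquad \norm c_\A\le\norm c_2 .
\end{equation*}
We put $(\tau_nc)(k)=c(k-n)$, $\nabla c=c-\tau_1c$, and $e_\omega(k)=\e^{i\omega k}$. The unit impulse at $n$ is $\delta_n$. For $N,R\in\N$ we use the sequences
\begin{equation*}
  \chi_N=1_{[-N,N]},\qquad \Delta_R(k)=\Bigl(1-\frac{\abs k}R\Bigr)_+,\qquad r_R=\Delta_R1_{[0,\infty)},\qquad \mu_R=\frac1R1_{[1,R]} .
\end{equation*}
Since $\hat\Delta_R$ is the Fej\'er kernel, $\norm{\Delta_R}_\A=1$. Further, $\nabla r_R=\delta_0-\mu_R$, and therefore
\begin{equation}\label{eq:ramp}
  c-\mu_R*c=r_R*\nabla c .
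\end{equation}
An \emph{octave} is an interval $[2^l,2^{l+1})$ with an integer $l\ge0$.

\section{Problem Formulation and Discussion}\label{sec:problem}

\subsection{Adaptive System Approximation}

A stable LTI system $T\colon\PW_\pi^1\to\PW_\pi^1$ is an operator
\begin{equation*}
  (Tf)(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat f(\xi)\hat h_T(\xi)\e^{i\xi t}\di\xi
\end{equation*}
with $\hat h_T\in L^\infty[-\pi,\pi]$. Its norm is $\norm T=\norm{\hat h_T}_\infty$, and its impulse response $h_T$ lies in $\PW_\pi^2$. The Hilbert transform has $\hat h_T(\xi)=-i\operatorname{sgn}\xi$. We consider the approximation process
\begin{equation*}
  (T_Nf)(t)=\sum_{k=-N}^{N}f(k)h_T(t-k),
\end{equation*}
and use the same notation if $f$ is only a sequence.

Throughout, $\sigma\in(0,\pi]$ is fixed and the inputs belong to $\PW_\sigma^1$. The case $\sigma=\pi$ is sampling at Nyquist rate, and $\sigma<\pi$ is oversampling. By $\norm{T_N}$ we mean the norm of $T_N\colon\PW_\sigma^1\to L^\infty(\R)$. We have
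\begin{equation}\label{eq:superposition}
  (T_Nf)(t)=\frac1{2\pi}\int_{-\sigma}^{\sigma}\hat f(\omega)(T_Ne_\omega)(t)\di\omega ,
\end{equation}
so that, by duality,
\begin{equation}\label{eq:opnorm}
  \norm{T_N}=\max_{\abs\omega\le\sigma}\;\sup_{t\in\R}\Biggl|\sum_{k=-N}^{N}\e^{ik\omega}h_T(t-k)\Biggr| .
\end{equation}
In particular $\norm{T_N}\le\norm T\norm{\chi_N}_\A=O(\log N)$.

The process diverges \emph{weakly} for $f$ if $\limsup_{N\to\infty}\norm{T_Nf}_\infty=\infty$, and \emph{strongly} if $\lim_{N\to\infty}\norm{T_Nf}_\infty=\infty$. The possibility of an adaptive approximation is expressed by the following question from \cite{BF,BM}, which we state for a general system.

\medskip\noindent\textbf{Question Q1:}\\
Can one assign to each $f\in\PW_\sigma^1$ indices $N_1<N_2<\dots$ for which $\norm{T_{N_n}f}_\infty$ stays bounded?
\medskip

\noindent The answer is negative exactly when some $f$ produces strong divergence.

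\subsection{Earlier Results}

The Banach--Steinhaus theorem settles weak divergence. Convergence criteria in terms of sums like those in \eqref{eq:opnorm} are given in \cite{BM11}, and weak divergence for the Hilbert transform under oversampling is proved in \cite{BM10}. For general operator sequences, weak divergence does not imply strong divergence. For example, $(T_Nf)(t)$ at a fixed time $t$ can diverge weakly but never strongly \cite{BM}. M\"uller and Vr\v sovsk\'y \cite{MV} showed that $\sum_N1/\norm{T_N}<\infty$ is sufficient for strong divergence in any Banach space, but logarithmically growing norms never meet this condition.

The result closest to ours is \cite[Theorems 1, 2, and 4]{BM}. If $T$ is the Hilbert transform and $\epsilon_N>0$ tends to zero, then there is an $f$ with
\begin{equation}\label{eq:BM}
  \lim_{N\to\infty}\frac{\max_t(T_Nf)(t)}{\epsilon_N\log N}=\infty,\qquad
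  \lim_{N\to\infty}\frac{\min_t(T_Nf)(t)}{\epsilon_N\log N}=-\infty ,
\end{equation}
and under oversampling $f$ can be chosen independently of the oversampling factor and the kernel. Later work examined the set of functions with strong divergence. It is meager under mild assumptions \cite{BMT16}, and for the Shannon sampling series it contains all nonzero elements of a closed subspace of infinite dimension \cite{BMT17}.

The divergent inputs for equidistant sampling in \cite{BF,BM} consist of one frequency with a slowly decaying envelope. This is not enough for general systems. We will meet a system for which $\norm{T_N}$ grows like $\log N$, although $\norm{T_Ne_\omega}_\infty$ is bounded for each fixed $\omega$. We will therefore change the frequency infinitely often. In doing so we have to exclude, for every large $N$, cancellation between two frequencies and between the two ends of the sum.

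We treat three questions.
\begin{enumerate}
\item For which systems does Question Q1 have a positive answer?
\item Which divergence speed can be guaranteed in terms of $\norm{T_N}$?
\item Do the answers depend on the oversampling factor, the kernel, or the sampling points?
\end{enumerate}

\section{Behavior of the System Approximation Process}\label{sec:dichotomy}

The next theorem answers question 1.

\begin{theorem}\label{th:dichotomy}
Let $T$ be a stable LTI system and $0<\sigma\le\pi$.
\begin{enumerate}
\item If $\sup_N\norm{T_N}<\infty$, then $\lim_{N\to\infty}\norm{Tf-T_Nf}_\infty=0$ for all $f\in\PW_\sigma^1$.
\item If $\sup_N\norm{T_N}=\infty$, then there is an $f\in\PW_\sigma^1$ with $\lim_{N\to\infty}\norm{T_Nf}_\infty=\infty$.
\end{enumerate}
\end{theorem}

The first part is the usual density argument, and the second part is new. Together they show that Question Q1 has a positive answer only for the systems that need no adaptivity.

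In all lemmas and proofs we assume $\norm T\le1$, which is no restriction. For $c\in\ell^1$ let
\begin{equation*}
  [c]=\sup_{t\in\R}\Bigl|\sum_kc(k)h_T(t-k)\Bigr|,\qquad [c]_\omega=[e_\omega c].
\end{equation*}
Thus $\norm{T_Nf}_\infty=[\chi_Nf]$. The sum equals $\frac1{2\pi}\int_{-\pi}^\pi\hat c(\xi)\hat h_T(\xi)\e^{i\xi t}\di\xi$, and the seminorms $[\,\cdot\,]_\omega$ satisfy
\begin{equation}\label{eq:seminorm}
  [c]_\omega\le\norm c_\A,\qquad[\tau_nc]_\omega=[c]_\omega,\qquad[b*c]_\omega\le\norm b_1[c]_\omega .
\end{equation}
We measure the response to one sharp edge at frequency $\omega$ by
\begin{equation*}
  E(R,\omega)=[r_R]_\omega ,
\end{equation*}
which is a continuous function of $\omega$.

The proof of Theorem~\ref{th:dichotomy} needs five lemmas. Part (a) of the first one is the classical Carlson--Beurling inequality.

\begin{lemma}\label{le:basic}
(a) If $c$ is finitely supported, then $\norm c_\A^2\le\norm c_2\norm{\nabla c}_2$. In particular, $\norm c_\A\le CB$ if $c$ is supported in an interval of length $S\ge1$ and $\norm{\nabla c}_\infty\le B/S$.

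(b) We have $\abs{E(2R,\omega)-E(R,\omega)}\le1/2$. If $R$ is a power of $2$, then $E(R,\omega)\le\log_2(2R)$.

(c) For $1\le m\le R$, both $[1_{[0,m)}]_\omega$ and $E(m,\omega)$ are at most $2E(R,\omega)+1$.
\end{lemma}

\begin{IEEEproof}
(a) For $y>0$, the Cauchy--Schwarz inequality gives
\begin{equation*}
  \norm c_\A^2\le\bigl(y^2\norm c_2^2+\norm{\nabla c}_2^2\bigr)\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\di\xi}{y^2+4\sin^2(\xi/2)}
  =\frac{y^2\norm c_2^2+\norm{\nabla c}_2^2}{y\sqrt{y^2+4}} .
\end{equation*}
For $c\ne0$, take $y=\norm{\nabla c}_2/\norm c_2$.

(b) This follows from $r_{2R}-r_R=\frac12\tau_R\Delta_R$ and $r_1=\delta_0$.

(c) By \eqref{eq:ramp} we have $1_{[0,m)}=r_R-\tau_mr_R+\mu_R*1_{[0,m)}$, and the last term has $\A$-norm at most $\sqrt{m/R}\le1$. The second bound follows from the first, because $r_m=\frac1m\sum_{l=1}^m1_{[0,l)}$.
\end{IEEEproof}

We will first construct a sequence that does not decay, and then turn it into a function in $\PW_\sigma^1$. To control the spectrum outside $[-\sigma,\sigma]$, define $Qc$ by $\widehat{Qc}=\hat c\,1_{\{\sigma<\abs\xi\le\pi\}}$ on $[-\pi,\pi]$, and put
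\begin{equation*}
  \norm c_*=\norm c_\A+\sup_N\norm{\chi_NQc}_\A .
\end{equation*}

\begin{lemma}\label{le:leak}
Let $g$ be finitely supported, $0<\delta\le\sigma$, and $\abs\omega\le\sigma-\delta$. Then
\begin{equation*}
  \norm{e_\omega g}_*\le\norm g_\A+C\norm{\nabla^2g}_1\frac{\log(\e\pi/\delta)}{\delta}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We have $\abs{\hat g(\xi-\omega)}\le C\norm{\nabla^2g}_1\abs{\xi-\omega}_\circ^{-2}$, and $\abs{\xi-\omega}_\circ\ge\delta$ for $\sigma<\abs\xi\le\pi$. Hence, for $1<p\le2$, the Fourier transform of $Q(e_\omega g)$ has $L^p$-norm at most $C\norm{\nabla^2g}_1\delta^{1/p-2}$. By the theorem of M.~Riesz, the Fourier partial sum operators on $L^p[-\pi,\pi]$ have norm at most $C/(p-1)$ \cite[Ch.~VII]{Z}. Thus
\begin{equation*}
  \norm{\chi_NQ(e_\omega g)}_\A\le\frac{C}{p-1}\norm{\nabla^2g}_1\delta^{1/p-2}.
\end{equation*}
Now take $p=1+1/\log(\e\pi/\delta)$, for which $\delta^{1/p-1}\le\e$.
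\end{IEEEproof}

The next lemma is a general form of the superposition of windows that is used in \cite{BF,BM}.

\begin{lemma}\label{le:taper}
Let $F$ be a sequence, and let $K\colon\N\to[1,\infty)$ be non-decreasing with $\norm{\Delta_RF}_*\le K(R)$ for all $R$. Let $c_R\ge0$ satisfy $S=\sum_Rc_RK(R)<\infty$, and put $v=\sum_Rc_R\Delta_R$.

(a) We have $v(N)K(N)\le S$ for all $N$. There is an $f\in\PW_\sigma^1$, determined by $vF$ and $\sigma$, such that $\norm f_{\PW_\sigma^1}\le S$ and
\begin{equation*}
  \norm{T_Nf-v(N)T_NF}_\infty\le2S,\qquad N\in\N .
\end{equation*}

(b) Let $\epsilon_N>0$ be non-increasing with limit zero, and let $\sum_{N\ge2}\epsilon_N(K(2N)-K(2N-2))<\infty$. Then the $c_R$ can be chosen such that $v(N)/\epsilon_N\to\infty$.
\end{lemma}

\begin{IEEEproof}
(a) The first claim follows from $v(N)\le\sum_{R>N}c_R$. The series $\sum_Rc_R\Delta_RF$ converges in $\A$ to $vF$, and $\norm{vF}_\A\le S$. Let $\hat f$ be the restriction of $\widehat{vF}$ to $[-\sigma,\sigma]$. Then $f$ has the samples $vF-Q(vF)$. The sequence $\chi_N(\Delta_R-\Delta_R(N))$ equals $\Delta_R$ for $R\le N$, and $(N/R)\Delta_N$ for $R>N$. Therefore
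\begin{equation*}
  \chi_N(f-v(N)F)=\sum_{R\le N}c_R\Delta_RF+\sum_{R>N}c_R\frac NR\Delta_NF-\sum_Rc_R\chi_NQ(\Delta_RF),
\end{equation*}
and the right-hand side has $\A$-norm at most $2S$.

(b) Interchanging the order of summation shows that $\sum_M(\epsilon_M-\epsilon_{M+1})K(2M)<\infty$. Choose positive numbers $\gamma_M$ that increase to infinity so slowly that this series still converges after its terms are multiplied by $\gamma_M$. Put $c_{2M}=2\gamma_M(\epsilon_M-\epsilon_{M+1})$, and $c_R=0$ for odd $R$. Since $\Delta_{2M}(N)\ge1/2$ for $M\ge N$, we obtain $v(N)\ge\gamma_N\epsilon_N$.
\end{IEEEproof}

The following lemma allows us to change the frequency. If the new frequency has at least twice the edge response of the old one, then no choice of amplitudes and phases makes the two responses cancel.

\begin{lemma}\label{le:switch}
Let $E(R,\omega')\ge2E(R,\omega)$. For all $\alpha,\beta\in\C$ with $\abs\alpha+\abs\beta\ge1$ we have
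\begin{equation*}
  [(\alpha e_\omega+\beta e_{\omega'})r_R]\ge\frac1{10}E(R,\omega)-4 .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
By homogeneity we may assume $\abs\alpha+\abs\beta=1$. Denote the left-hand side by $X$, and put $r=r_R$, $a=E(R,\omega)$, $b=E(R,\omega')$, and $\theta=\abs{\omega-\omega'}_\circ$. If $\theta=0$, then $a=0$ and there is nothing to prove. So let $\theta>0$.

We have $\norm{\nabla r}_1=2$, and the second difference of the sequence $kr(k)$ has $\ell^1$-norm at most $4$. Since $\abs{1-\e^{-i\xi}}\ge2\abs\xi_\circ/\pi$, it follows that
\begin{equation}\label{eq:rhat}
  \abs{\hat r(\xi)}\le\frac{\pi}{\abs\xi_\circ},\qquad\abs{\hat r'(\xi)}\le\frac{\pi^2}{\abs\xi_\circ^2}.
\end{equation}
Define a sequence $\Phi$ by
\begin{equation*}
  \hat\Phi(\xi)=\beta\Bigl(1-\frac{\abs{\xi-\omega}_\circ}{\theta}\Bigr)_+-\alpha\Bigl(1-\frac{\abs{\xi-\omega'}_\circ}{\theta}\Bigr)_+ .
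\end{equation*}
The Fourier coefficients of $(1-\abs\xi_\circ/\theta)_+$ are nonnegative with sum $1$, so $\norm\Phi_1\le1$. Moreover, $\hat\Phi(\omega)=\beta$, $\hat\Phi(\omega')=-\alpha$, and $\hat\Phi$ has Lipschitz constant at most $1/\theta$. The sequence
\begin{equation*}
  d=\Phi*\bigl((\alpha e_\omega+\beta e_{\omega'})r\bigr)-\alpha\beta(e_\omega-e_{\omega'})r
\end{equation*}
has the Fourier transform
\begin{equation*}
  \hat d(\xi)=\alpha(\hat\Phi(\xi)-\beta)\,\hat r(\xi-\omega)+\beta(\hat\Phi(\xi)+\alpha)\,\hat r(\xi-\omega').
\end{equation*}
The first bound in \eqref{eq:rhat} gives $\abs{\hat d}\le\pi/\theta$ everywhere. If $\abs{\xi-\omega}_\circ>2\theta$, then $\hat\Phi(\xi)=0$, and the second bound, together with $\abs{\alpha\beta}\le1/4$, gives
\begin{equation*}
  \abs{\hat d(\xi)}=\abs{\alpha\beta}\,\abs{\hat r(\xi-\omega)-\hat r(\xi-\omega')}\le\frac{\pi^2\theta}{\abs{\xi-\omega}_\circ^2}.
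\end{equation*}
Hence $\norm d_\A\le(4\pi+\pi^2)/(2\pi)<4$. By \eqref{eq:seminorm},
\begin{equation}\label{eq:separation}
  \abs{\alpha\beta}\frac b2\le\abs{\alpha\beta}(b-a)\le\abs{\alpha\beta}\,[(e_\omega-e_{\omega'})r]\le X+4 .
\end{equation}

If $\abs\beta\ge1/2$, then $X\ge\abs\beta b-\abs\alpha a\ge a/2$. If $\abs\beta<1/2$, then \eqref{eq:separation} yields $\abs\beta b\le4X+16$, and thus $X\ge\abs\alpha a-\abs\beta b\ge a/2-4X-16$. The assertion follows in both cases.
\end{IEEEproof}

It remains to deal with cancellation between the two ends of the sum. For $m,\kappa\in\N$ we call $N\in\N$ \emph{exceptional} for $(m,\omega,\kappa)$ if
\begin{equation*}
  [r_m-\tau_{2N+1}r_m]_\omega<\frac{E(m,\omega)}{\kappa}.
\end{equation*}

\begin{lemma}\label{le:construction}
For $j\in\N$ let $\omega_j\in\R$ and $m_j,\kappa_j\in\N$, and let $R_j\ge\max(m_j,8)$ be powers of $2$ with $R_{j+1}\ge8R_j$. Assume that, for all $j$,
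\begin{enumerate}
\item[(i)] $\abs{\omega_j}\le\sigma-(\log R_j)/R_j$;
\item[(ii)] $\omega_{j+1}=\omega_j$ or $E(R_{j+1},\omega_{j+1})\ge2E(R_{j+1},\omega_j)$;
\item[(iii)] at most $2\kappa_j$ octaves contain an $N\ge R_j$ that is exceptional for $(m_j,\omega_j,\kappa_j)$.
\end{enumerate}
Put $E_j=E(m_j,\omega_j)$ and $K_j=\kappa_1+\dots+\kappa_j$. Then there is a sequence $F$ such that
\begin{align}
  \norm{\Delta_RF}_*&\le CK_j, && R\le R_{j+1},\ j\ge1,\label{eq:cost}\\
  \norm{T_NF}_\infty&\ge\frac1{20}\min(E_{j-1},E_j)-CK_j, && R_j\le N<R_{j+1},\ j\ge2.\label{eq:gain}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $g_j$ be the continuous function that is linear between neighboring points of $\{\pm2^l:l\ge0\}$ and takes the following values at these points.
\begin{itemize}
\item If $4R_j\le2^l\le R_{j+1}/2$, then $g_j(-2^l)=\kappa_j$.
\item If $2R_j\le2^l\le R_{j+1}$, then $g_j(2^l)=\kappa_j+1$ when $2^l$ is an endpoint of one of the octaves in (iii), and $g_j(2^l)=\kappa_j$ otherwise.
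\item All other values are zero.
\end{itemize}
Then $g_j$ vanishes outside $(-R_{j+1},-2R_j)\cup(R_j,2R_{j+1})$. We restrict $g_j$ to $\Z$ and define
\begin{equation*}
  F=\sum_{j=1}^\infty e_{\omega_j}g_j .
\end{equation*}
The frequency changes on $[R_j,2R_j]$, and $F$ vanishes on the mirror image of this interval.

We first prove \eqref{eq:cost}. Let $w$ be the trapezoid that equals $1$ on $[-R_{j+1}/2,R_{j+1}]$ and has support $[-R_{j+1},2R_{j+1}]$. Let $\tilde w$ be the trapezoid that equals $1$ on $[-2R_j,R_j]$ and has support $[-4R_j,2R_j]$. Then $g_j$ is the sum of $\kappa_j(w-\tilde w)$ and at most $4\kappa_j$ hat functions of height $1$ with nodes $2^{l-1},2^l,2^{l+1}$. Lemma~\ref{le:basic}(a) shows that
\begin{equation}\label{eq:gA}
  \norm{g_j}_\A\le C\kappa_j .
\end{equation}
Further, $0\le g_j\le2\kappa_j$. The slope of $g_j$ has modulus at most $2\kappa_j2^{-l}$ for $2^l<\abs x<2^{l+1}$, and is zero for $\abs x<R_j$. Therefore
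\begin{equation}\label{eq:gdiff}
  \norm{\nabla g_j}_\infty+\norm{\nabla^2g_j}_1\le\frac{C\kappa_j}{R_j},\qquad\norm{\nabla g_j}_2\le\frac{C\kappa_j}{\sqrt{R_j}} .
\end{equation}
For $R\le R_j$ we have $\Delta_Rg_j=0$. For $R>R_j$, the product rule for differences gives
\begin{equation*}
  \norm{\nabla^2(\Delta_Rg_j)}_1\le\norm{\nabla^2g_j}_1+4\norm{\nabla g_j}_\infty+\frac4R\norm{g_j}_\infty\le\frac{C\kappa_j}{R_j}.
\end{equation*}
Lemma~\ref{le:leak} with $\delta=(\log R_j)/R_j$ now yields $\norm{\Delta_Re_{\omega_j}g_j}_*\le C\kappa_j$. Summation gives \eqref{eq:cost}.

For the proof of \eqref{eq:gain} we distinguish two cases.

\emph{Case 1: $R_j\le N\le2R_j$.} Write $R=R_j$. For $n\in\{j-1,j\}$ put
\begin{equation*}
  \tilde g_n=\chi_Ng_n+g_n(N)\tau_{N+1}r_R .
\end{equation*}
Recall that $g_j$ vanishes on $[-2R,R]$ and that $g_{j-1}$ vanishes outside $(-R,2R)$. Hence $\tilde g_j$ and $\tilde g_{j-1}-g_{j-1}$ are supported in $[R,3R]$. Their first differences are bounded by $2\kappa_j/R$ and $4\kappa_{j-1}/R$, respectively. By Lemma~\ref{le:basic}(a) and \eqref{eq:gA}, we have $\norm{\tilde g_n}_\A\le C\kappa_n$. Now
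\begin{equation*}
  \chi_NF=\sum_{n\le j-2}e_{\omega_n}g_n+\sum_{n=j-1}^{j}e_{\omega_n}\tilde g_n-\tau_{N+1}\bigl((\alpha e_{\omega_{j-1}}+\beta e_{\omega_j})r_R\bigr),
\end{equation*}
where $\alpha=g_{j-1}(N)\e^{i\omega_{j-1}(N+1)}$ and $\beta=g_j(N)\e^{i\omega_j(N+1)}$. The two sums have $\A$-norm at most $CK_j$. Since $g_{j-1}+g_j\ge1$ on $[R,2R]$, we have $\abs\alpha+\abs\beta\ge1$.

If $\omega_j=\omega_{j-1}$, then $\abs{\alpha+\beta}\ge1$, and the seminorm of the last term is at least $E(R,\omega_{j-1})$. Otherwise it is at least $E(R,\omega_{j-1})/10-4$, by (ii) and Lemma~\ref{le:switch}. Lemma~\ref{le:basic}(c) gives $E(R,\omega_{j-1})\ge(E_{j-1}-1)/2$, and \eqref{eq:gain} follows.

\emph{Case 2: $2R_j<N<R_{j+1}$.} Write $\omega=\omega_j$, $r=r_{m_j}$, and $G=\chi_Ng_j$. Here $\chi_NF=\sum_{n<j}e_{\omega_n}g_n+e_\omega G$, so $\norm{T_NF}_\infty\ge[G]_\omega-CK_j$. We have
\begin{equation*}
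  \nabla G=\alpha\delta_{-N}-\beta\delta_{N+1}+1_{(-N,N]}\nabla g_j,
\end{equation*}
where now $\alpha=g_j(-N)\in[0,\kappa_j]$ and $\beta=g_j(N)\ge\kappa_j$. By \eqref{eq:gdiff}, the convolution of the last term with $r$ has $\A$-norm at most $\sqrt{m_j}\norm{\nabla g_j}_2\le C\kappa_j$. Thus \eqref{eq:ramp} and \eqref{eq:seminorm} give
\begin{equation*}
  2[G]_\omega\ge[r*\nabla G]_\omega\ge Y-C\kappa_j,\qquad Y=[\alpha r-\beta\tau_{2N+1}r]_\omega .
\end{equation*}
Two applications of the triangle inequality show that
\begin{equation*}
  Y\ge(\beta-\alpha)E_j,\qquad \beta\,[r-\tau_{2N+1}r]_\omega\le Y+(\beta-\alpha)E_j\le2Y .
\end{equation*}
If $N$ is exceptional for $(m_j,\omega_j,\kappa_j)$, then $\beta=\kappa_j+1$ by construction, and the first inequality gives $Y\ge E_j$. If $N$ is not exceptional, the second gives $Y\ge E_j/2$. Hence $[G]_\omega\ge E_j/4-C\kappa_j$, which proves \eqref{eq:gain}.
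\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dichotomy}]
For $f\in\PW_\sigma^2$ we have $\norm{Tf-T_Nf}_\infty^2\le\sum_{\abs k>N}\abs{f(k)}^2\to0$. Since $\PW_\sigma^2$ is dense in $\PW_\sigma^1$, the first part follows.

Now let $\sup_N\norm{T_N}=\infty$. By \eqref{eq:opnorm}, Lemma~\ref{le:basic}(c), and continuity in $\omega$, the function $E$ is unbounded on $\N\times(-\sigma,\sigma)$. Put $s(\omega)=\sup_RE(R,\omega)$. We choose pairs $(m_j,\omega_j)$ with $\abs{\omega_j}<\sigma$ and $E_j\ge4^j$ as follows. If $s(\omega)=\infty$ for some $\omega\in(-\sigma,\sigma)$, we take $\omega_j=\omega$ for all $j$. Otherwise we choose the pairs successively such that also $E_{j+1}\ge4s(\omega_j)+1$. In this case Lemma~\ref{le:basic}(c) gives
\begin{equation*}
  E(R,\omega_{j+1})\ge\frac{E_{j+1}-1}{2}\ge2E(R,\omega_j),\qquad R\ge m_{j+1}.
\end{equation*}
So in both cases, condition (ii) of Lemma~\ref{le:construction} holds whenever $R_{j+1}\ge m_{j+1}$.

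Let $\kappa_j=2$. The function $u(t)=\sum_k\e^{ik\omega_j}r_{m_j}(k)h_T(t-k)$ vanishes at infinity, so $\abs{u(t_0)}=E_j$ for some $t_0$. Consequently,
\begin{equation*}
  [r_{m_j}-\tau_{2N+1}r_{m_j}]_{\omega_j}\ge E_j-\abs{u(t_0-2N-1)}\ge E_j/2
\end{equation*}
for all large $N$. Thus (i) and (iii) hold as well if the $R_j$ are large enough. Lemma~\ref{le:construction} provides a sequence $F$ with $\norm{\Delta_RF}_*\le Cj$ for $R\le R_{j+1}$ and
\begin{equation}\label{eq:F4}
  \norm{T_NF}_\infty\ge\frac{4^{j-1}}{20}-Cj,\qquad R_j\le N<R_{j+1},\ j\ge2 .
\end{equation}

For $q\in[2,3]$ let $v_q=\sum_{n\ge1}q^{-n}\Delta_{R_n}$. Then
\begin{equation}\label{eq:vq}
  \tfrac12q^{-j-2}\le v_q(N)\le q^{-j},\qquad R_j\le N<R_{j+1}.
\end{equation}
Since $\sum_nn2^{-n}<\infty$, Lemma~\ref{le:taper}(a) gives functions $f_q\in\PW_\sigma^1$ and a constant $S_0$, independent of $q$ and $N$, with
\begin{equation}\label{eq:fq}
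  \norm{f_q}_{\PW_\sigma^1}\le S_0,\qquad\norm{T_Nf_q-v_q(N)T_NF}_\infty\le2S_0 .
\end{equation}
By \eqref{eq:F4}--\eqref{eq:fq}, each $f_q$ satisfies $\norm{T_Nf_q}_\infty\to\infty$.
\end{IEEEproof}

\section{Divergence Speed}\label{sec:speed}

We turn to question 2. The peak value $\norm{T_Nf}_\infty$ cannot grow faster than $\norm{T_N}$. The next theorem shows that a single input comes close to this bound for all large $N$.

\begin{theorem}\label{th:speed}
Let $T\ne0$ be a stable LTI system, $0<\sigma\le\pi$, and let $\{\epsilon_N\}_{N\in\N}$ be positive and non-increasing. Assume that
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{N\ge3}\frac{\epsilon_N\log\log N}{N\log N}<\infty$, or
\item[(b)] $\displaystyle\sum_{N\ge3}\frac{\epsilon_N}{N\log N}<\infty$ and $\displaystyle\liminf_{N\to\infty}\frac{\norm{T_N}}{\log N}>0$.
\end{enumerate}
Then there is an $f\in\PW_\sigma^1$ such that
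\begin{equation*}
  \lim_{N\to\infty}\frac{1+\norm{T_Nf}_\infty}{\epsilon_N\norm{T_N}}=\infty .
\end{equation*}
\end{theorem}

\begin{remark}
In particular, for every stable LTI system and every $\eta>0$ there is an $f\in\PW_\sigma^1$ with
\begin{equation*}
  \norm{T_Nf}_\infty\ge\frac{\norm{T_N}}{(\log\log N)^{2+\eta}}-1
\end{equation*}
for all large $N$. If $\norm{T_N}$ grows like $\log N$, the exponent $2+\eta$ can be replaced by $1+\eta$. For very slowly growing norms the bound is empty, but Theorem~\ref{th:dichotomy} still applies.
\end{remark}

In the proof of Theorem~\ref{th:dichotomy} we waited until no exceptional numbers were left. Now we have to count them.

\begin{lemma}\label{le:count}
Let $R$ be a power of $2$, and let $\kappa\in\N$ satisfy $2^{\kappa/2}E(R,\omega)\ge2\log_2(2R)$. Then fewer than $2\kappa$ octaves contain an $N\ge R$ that is exceptional for $(R,\omega,\kappa)$.
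\end{lemma}

\begin{IEEEproof}
Assume the contrary. Using every second of these octaves, we find exceptional numbers $N_1,\dots,N_\kappa$ such that $n_l=2N_l+1$ satisfies $n_1>R$ and $n_{l+1}\ge2n_l$. Let
\begin{equation*}
  \nu=\frac{\delta_0+\delta_{n_1}}2*\dots*\frac{\delta_0+\delta_{n_\kappa}}2 .
\end{equation*}
Telescoping and \eqref{eq:seminorm} give
\begin{equation}\label{eq:telescope}
  [r_R-\nu*r_R]_\omega\le\frac12\sum_{l=1}^\kappa[r_R-\tau_{n_l}r_R]_\omega<\frac{E(R,\omega)}2 .
\end{equation}
Since $n_l-(n_1+\dots+n_{l-1})\ge n_1$, the sequence $\nu$ consists of $2^\kappa$ impulses of size $2^{-\kappa}$ whose mutual distances exceed $R$.

Write $r_R=\delta_0+\sum_{l=1}^{\log_2R}d_l$ with $d_l=\frac12\tau_{2^{l-1}}\Delta_{2^{l-1}}$. Both $d_l$ and $\nabla d_l$ are supported in $[0,R]$, so convolution with $\nu$ multiplies their $\ell^2$-norms by $2^{-\kappa/2}$. As $\norm{d_l}_2\norm{\nabla d_l}_2\le1$, Lemma~\ref{le:basic}(a) gives $\norm{\nu*d_l}_\A\le2^{-\kappa/2}$. Also $\norm\nu_\A\le\norm\nu_2=2^{-\kappa/2}$. Hence
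\begin{equation*}
  [\nu*r_R]_\omega\le2^{-\kappa/2}\log_2(2R)\le\frac{E(R,\omega)}2 .
\end{equation*}
Together with \eqref{eq:telescope}, this contradicts $[r_R]_\omega=E(R,\omega)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:speed}]
Let $\mathcal R$ be the set of all $R=8^n$, $n\in\N$, with $(\log R)/R<\sigma$. For $R\in\mathcal R$ put
\begin{equation*}
  \Omega_R=\Bigl\{\omega:\abs\omega\le\sigma-\frac{\log R}R\Bigr\},\qquad E^*(R)=\max_{\omega\in\Omega_R}E(R,\omega).
\end{equation*}
The sets $\Omega_R$ increase with $R$.

We first compare $E^*$ with the operator norms. Let $\abs\omega\le\sigma$, and let $m$ be the largest power of $2$ with $m\le R/\log R$. There is an $\omega'\in\Omega_R$ with $\abs{\omega-\omega'}\le1/m$. The sequence $(e_{\omega-\omega'}-1)r_m$ is supported in $[0,m]$, and its first difference is bounded by $2/m$. So $E(m,\omega)\le E(m,\omega')+C$ by Lemma~\ref{le:basic}(a). Since $R/m\le2\log R$, repeated use of Lemma~\ref{le:basic}(b) at $\omega$ and at $\omega'$ gives
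\begin{equation}\label{eq:inward}
  E(8R,\omega)\le E^*(R)+C\log\log R,\qquad\abs\omega\le\sigma .
\end{equation}
By \eqref{eq:opnorm} and Lemma~\ref{le:basic}(b), (c), it follows that
\begin{equation}\label{eq:normE}
  \norm{T_N}\le2E^*(R)+C\log\log R,\qquad N<8R .
\end{equation}

Either hypothesis, together with monotonicity, implies $\epsilon_N\log\log N\to0$. If $E^*$ is bounded, then \eqref{eq:normE} gives $\epsilon_N\norm{T_N}\to0$, and every $f$ satisfies the assertion. So let $E^*$ be unbounded.

Choose $R_1\in\mathcal R$ with $E^*(R_1)\ge2$, and $\omega_1\in\Omega_{R_1}$ at which $E^*(R_1)$ is attained. Given $R_j$ and $\omega_j$, let $R_{j+1}$ be the smallest element of $\mathcal R$ above $R_j$ with $E^*(R_{j+1})\ge2E^*(R_j)$. If $E(R_{j+1},\omega_j)>E^*(R_{j+1})/2$, put $\omega_{j+1}=\omega_j$. Otherwise let $\omega_{j+1}\in\Omega_{R_{j+1}}$ be a point at which $E^*(R_{j+1})$ is attained. Then conditions (i) and (ii) of Lemma~\ref{le:construction} hold. With $m_j=R_j$ we have
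\begin{equation}\label{eq:Ej}
  2^j\le E^*(R_j)\le2E_j .
\end{equation}
Let $\kappa_j$ be the smallest natural number with $2^{\kappa_j/2}E_j\ge2\log_2(2R_j)$. By Lemma~\ref{le:count}, condition (iii) holds too. Let $F$ be the sequence from Lemma~\ref{le:construction}.

From \eqref{eq:Ej} and Lemma~\ref{le:basic}(b) we see that both $j$ and $\kappa_j$ are at most $C\log\log R_j$. In case (b), \eqref{eq:normE} with $N=R=R_j$ shows that $\liminf_jE_j/\log R_j>0$, and so the $\kappa_j$ are bounded. Hence $K_j=O((\log\log R_j)^p)$, where $p=2$ in case (a) and $p=1$ in case (b). By \eqref{eq:cost}, Lemma~\ref{le:taper} applies with
\begin{equation*}
  K(R)=B\,(\log\log(R+16))^p ,
\end{equation*}
where $B\ge1$ depends on $T$ and $\sigma$ and is so large that also $K_j\le K(R_j)$ for all $j$.

Now let $j\ge2$ and $R_j\le N<R_{j+1}$, and choose $R\in\mathcal R$ with $R\le N<8R$. The minimality of $R_{j+1}$ and $R_j$ gives $E^*(R)\le2E^*(R_j)$ and $E^*(R_j/8)\le2E^*(R_{j-1})$. Using \eqref{eq:normE}, \eqref{eq:inward}, and \eqref{eq:Ej}, we get
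\begin{align*}
  \norm{T_N}&\le4E^*(R_j)+C\log\log N\\
  &\le8E^*(R_{j-1})+C\log\log N\\
  &\le16\min(E_{j-1},E_j)+C\log\log N .
\end{align*}
Thus \eqref{eq:gain} yields $\norm{T_NF}_\infty\ge\norm{T_N}/320-CK(N)$ for all $N\ge R_2$.

Finally, $K(2N)-K(2N-2)=O\bigl((\log\log N)^{p-1}/(N\log N)\bigr)$. Lemma~\ref{le:taper} therefore provides $v$ and $f\in\PW_\sigma^1$ with $v(N)/\epsilon_N\to\infty$ and
\begin{equation*}
  \norm{T_Nf}_\infty\ge v(N)\norm{T_NF}_\infty-2S\ge\frac{v(N)\norm{T_N}}{320}-CS,\qquad N\ge R_2 .
\end{equation*}
This proves the theorem.
\end{IEEEproof}

In view of \eqref{eq:BM}, one might expect that $\epsilon_N\to0$ suffices in case (b). However, the summability condition cannot be weakened.

\begin{theorem}\label{th:sharp}
For every $\sigma\in(0,\pi]$ there is a stable LTI system $T$ such that $\liminf_{N\to\infty}\norm{T_N}/\log N>0$ and
\begin{equation*}
  \sum_{N\ge3}\frac{\norm{T_Nf}_\infty}{N(\log N)^2}<\infty\qquad\text{for all }f\in\PW_\sigma^1 .
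\end{equation*}
\end{theorem}

\begin{IEEEproof}
Let $N_j=2^{2^j}$, $\omega_j=2^{-j}$, and $I_j=(\frac34\omega_j,\frac32\omega_j]$. The intervals $I_j$ are disjoint. Fix $j_0\ge4$ with $\frac32\omega_{j_0}\le\sigma$. For $j\ge j_0$, let $u_j$ be the trapezoid that equals $1$ on $[1/N_j,1/N_{j-1}]$ and has support $[0,2/N_{j-1}]\subset[0,\omega_j/4]$. We define
\begin{equation*}
  \hat h_j(\xi)=u_j(\xi-\omega_j),\qquad\hat h_T=\sum_{j\ge j_0}\hat h_j .
\end{equation*}
Then $\norm T=1$. For $\abs\omega\le\sigma$ put
\begin{equation*}
  B_j(N,\omega)=\sup_t\Biggl|\sum_{k=-N}^N\e^{ik\omega}h_j(t-k)\Biggr|
  \le\frac1{2\pi}\int_{-\pi}^\pi\hat h_j(\xi)\min\Bigl(2N+1,\frac\pi{\abs{\xi-\omega}_\circ}\Bigr)\di\xi .
\end{equation*}
If $\omega\notin I_j$, this is at most $C2^j/N_{j-1}$, which is summable in $j$. If $N\le N_{j-1}$, it is at most $C$. Moreover, integration by parts gives $\abs{h_j(t)}\le C\min(1,1/\abs t,N_j/t^2)$, so that always $B_j(N,\omega)\le C\log N_j\le C2^j$. The three bounds show that
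\begin{equation}\label{eq:example}
  \norm{T_Ne_\omega}_\infty\le C+C\sum_{j_0\le j\le n}2^j1_{I_j}(\omega),\qquad N\le N_n .
\end{equation}
The sum of $1/(N(\log N)^2)$ over $N_{n-1}<N\le N_n$ is at most $C2^{-n}$. Hence, by \eqref{eq:superposition},
\begin{equation*}
  \sum_{N\ge3}\frac{\norm{T_Nf}_\infty}{N(\log N)^2}
  \le C\sum_{n\ge1}2^{-n}\Biggl(\norm f_{\PW_\sigma^1}+\sum_{j_0\le j\le n}2^j\int_{I_j}\abs{\hat f}\Biggr)\le C\norm f_{\PW_\sigma^1}.
\end{equation*}

For the lower bound on the norms we use the formula
\begin{equation}\label{eq:endpoint}
  (T_Ne_\omega)(\pm N)=\frac{\e^{\pm i\omega N}}{2\pi}\int_{-\pi}^\pi\hat h_T(\xi)\sum_{k=0}^{2N}\e^{\pm ik(\xi-\omega)}\di\xi ,
\end{equation}
which holds for every stable LTI system, and the identity
\begin{equation*}
  \sum_{k=0}^{2N}\sin(k\xi)=\frac{1-\cos(2N\xi)}{2\tan(\xi/2)}+\frac{\sin(2N\xi)}2 .
\end{equation*}
Let $j\ge j_0$ and $N_j\le N<N_{j+1}$. We apply \eqref{eq:endpoint} to $h_j$ and take the imaginary part of the integral. This gives
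\begin{equation*}
  B_j(N,\omega_j)\ge\frac1{4\pi}\int_{1/N_j}^{1/N_{j-1}}\frac{1-\cos(2N\xi)}{\xi}\di\xi-1
  \ge\frac1{4\pi}\log\frac{N_j}{N_{j-1}}-2\ge\frac{\log N}{16\pi}-2 .
\end{equation*}
At the frequency $\omega_j$, the terms $h_n$ with $n\ne j$ contribute at most $C$ in total. Thus $\norm{T_N}\ge(\log N)/(16\pi)-C$.
\end{IEEEproof}

By \eqref{eq:example}, this system has $\sup_N\norm{T_Ne_\omega}_\infty<\infty$ for each $\omega\in[-\sigma,\sigma]$. It is the example announced in Section~\ref{sec:problem}.

\begin{corollary}\label{co:test}
Let $0<\sigma\le\pi$, and let $\{\epsilon_N\}_{N\in\N}$ be positive and non-increasing. The following statements are equivalent.
\begin{enumerate}
\item For every stable LTI system with $\liminf_N\norm{T_N}/\log N>0$ there is an $f\in\PW_\sigma^1$ with $\norm{T_Nf}_\infty/(\epsilon_N\log N)\to\infty$.
\item $\sum_{N\ge3}\epsilon_N/(N\log N)<\infty$.
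\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first statement implies the second by Theorem~\ref{th:sharp}. For the converse, apply Theorem~\ref{th:speed}(b) to $\epsilon_N+(\log(N+1))^{-1/2}$. Then the denominator there tends to infinity, and the summand $1$ can be dropped.
\end{IEEEproof}

The Hilbert transform allows every zero sequence $\epsilon_N$ because its transfer function has a jump. The same is true for any system with a jump inside the band. The underlying computation is the classical one of Luk\'acs for conjugate partial sums \cite[Ch.~II]{Z}.

\begin{theorem}\label{th:jump}
Let $\abs\omega<\sigma\le\pi$, and let $\epsilon_N>0$ tend to zero. There are $f\in\PW_\sigma^1$ and numbers $v(N)$, with $v(N)/\epsilon_N\to\infty$ and $v(N)\log N\to\infty$, that have the following property. If $T$ is any stable LTI system for which the one-sided limits of $\hat h_T$ at $\omega$ exist, and $d=\hat h_T(\omega+)-\hat h_T(\omega-)$, then
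\begin{equation*}
  (T_Nf)(\pm N)=\pm\e^{\pm i\omega N}\Bigl(\frac{id}{2\pi}+o(1)\Bigr)v(N)\log N .
\end{equation*}
For $\omega=0$ the function $f$ is real valued.
\end{theorem}

\begin{IEEEproof}
Put $\delta=\sigma-\abs\omega$ and $F=e_\omega$. By Lemma~\ref{le:leak}, we can use Lemma~\ref{le:taper} with a constant function $K$. We obtain $v$ and $f$ by applying it to the sequence $\sup_{M\ge N}\epsilon_M+(\log(N+1))^{-1/2}$. For $\omega=0$, the sequence $vF$ is real and even, so $f$ is real valued.

We have $T_Nf=v(N)T_Ne_\omega+O(1)$, and it remains to evaluate \eqref{eq:endpoint}. Write
\begin{equation*}
  \hat h_T=\hat h_T(\omega+)1_{(\omega,\omega+\delta)}+\hat h_T(\omega-)1_{(\omega-\delta,\omega)}+\rho .
\end{equation*}
Since $\int_0^\delta\sum_{k=0}^{2N}\e^{\pm ik\xi}\di\xi=\pm i\log N+O(1)$, the first two terms contribute $\pm id\log N+O(1)$ to the integral. The function $\rho$ is bounded and tends to zero at $\omega$, and the sum in \eqref{eq:endpoint} has modulus at most $\min(2N+1,\pi/\abs{\xi-\omega}_\circ)$. Hence $\rho$ contributes $o(\log N)$.
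\end{IEEEproof}

For the Hilbert transform we have $\omega=0$ and $id/(2\pi)=1/\pi$, which gives \eqref{eq:BM}.

\section{Oversampling with Kernels}\label{sec:kernels}

We now answer question 3. Let $\sigma<\pi$. We extend $\hat h_T$ in an arbitrary way to a function in $L^\infty(\R)$, so that $T\phi$ is defined for integrable kernels $\phi$ of any finite bandwidth.

\begin{definition}\label{de:admissible}
An approximation process
\begin{equation*}
  (A_Rf)(t)=\sum_{\abs{t_k}\le R}f(t_k)\psi_k(t),\qquad R>0,
\end{equation*}
with real sampling points $t_k$ is \emph{admissible} for $T$ if it is of one of the following two types.
\begin{enumerate}
\item We have $t_k=k/a$ and $\psi_k(t)=(T\phi)(t-k/a)$, where $a>\sigma/\pi$, $\phi\in\mathcal B_{a\pi}^1$, and $\hat\phi=1/a$ on $[-\sigma,\sigma]$.
\item We have $\inf_{k\ne l}\abs{t_k-t_l}>0$ and $\sup_{k,t}\abs{\psi_k(t)}<\infty$, and there is a $\sigma'\in(\sigma,\pi]$ such that $\sum_kg(t_k)\psi_k(t)=(Tg)(t)$ for all $t\in\R$ and all Schwartz functions $g\in\PW_{\sigma'}^1$.
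\end{enumerate}
\end{definition}

Up to a dilation of the time axis, the kernels of type 1 are the classes $\mathcal M(a)$ used in \cite{BM}. Type 2 allows non-equidistant sampling points, and kernels that are not translates of one function.

\begin{theorem}\label{th:transfer}
Let $0<\sigma<\pi$, let $T$ be a stable LTI system, and let $A_R$ be admissible for $T$. Then
\begin{equation*}
  \lim_{R\to\infty}\norm{A_Rf-T_{\lfloor R\rfloor}f}_\infty=0\qquad\text{for all }f\in\PW_\sigma^1 .
\end{equation*}
\end{theorem}

Together with the previous sections, this gives the following corollary.

\begin{corollary}\label{co:universal}
Let $0<\sigma<\pi$, and let $T$ be a stable LTI system. Either every admissible process converges uniformly to $Tf$ for all $f\in\PW_\sigma^1$, or there is a single $f\in\PW_\sigma^1$ such that $\lim_{R\to\infty}\norm{A_Rf}_\infty=\infty$ for all admissible processes. Moreover, the conclusions of Theorems~\ref{th:speed} and \ref{th:jump} hold, with the same functions $f$, for every admissible process if $T_Nf$ is replaced by $A_Rf$ and $N=\lfloor R\rfloor$.
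\end{corollary}

\begin{remark}
To recover \cite[Theorem 4]{BM}, take the Hilbert transform, $\sigma=\pi/2$, and $\omega=0$, and rescale time by the factor $2$. In \cite{BM} the partial sums are indexed by $aR$ instead of $R$. This is taken into account, for all $a$ at once, by applying Theorem~\ref{th:jump} to the sequence $\sup_{M\ge\sqrt N}\epsilon_M$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{th:transfer}]
In this proof the constants may depend on $\sigma$, the system, and the process.

We start with type 2. Choose a Schwartz function $\beta$ with $\int\beta=1$ whose Fourier transform vanishes for $\abs\xi\ge\sigma'-\sigma$, and let $b_R(t)=\int_{-R}^R\beta(t-s)\di s$. Then $fb_R$ is a Schwartz function in $\PW_{\sigma'}^1$, and
\begin{equation*}
  \abs{1_{[-R,R]}(t)-b_R(t)}\le C\bigl(1+\bigl|\abs t-R\bigr|\bigr)^{-2}.
\end{equation*}
Applying the reproducing formula to $fb_R$, we obtain
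\begin{equation*}
  \norm{A_Rf-T(fb_R)}_\infty\le C\sum_k\frac{\abs{f(t_k)}}{(1+|\abs{t_k}-R|)^2}
  \le\frac{C\norm f_\infty}R+C\sup_{\abs t\ge R/2}\abs{f(t)} .
\end{equation*}
The right-hand side tends to zero by the Riemann--Lebesgue lemma. The process $T_{\lfloor R\rfloor}$ is itself of type 2, with the same $\sigma'$, and so satisfies the same estimate. This proves the assertion for type 2.

Now let $A_R$ be of type 1, and put $n=\lfloor aR\rfloor$. Fix $\sigma'$ with $\sigma<\sigma'<\min(\pi,a\pi)$. Let $\hat\phi_0$ be smooth, supported in $[-a\pi,a\pi]$, and equal to $1/a$ on $[-\sigma',\sigma']$. Denote by $A_R^0$ the process with $\phi_0$ in place of $\phi$. For $g\in\PW_{\sigma'}^2$ we have
\begin{equation*}
  \sum_{\abs k\le n}g(k/a)\e^{-ik\xi/a}\to a\hat g(\xi)\qquad\text{in }L^2[-a\pi,a\pi].
\end{equation*}
This shows that $A_R^0$ is of type 2, and that $\norm{A_Rg-A_R^0g}_\infty\to0$ for $g\in\PW_\sigma^2$. By density, it remains to prove that the operators $A_R-A_R^0\colon\PW_\sigma^1\to L^\infty(\R)$ are uniformly bounded.

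We have
\begin{equation*}
  (A_Rf-A_R^0f)(t)=\frac1{4\pi^2}\int_{-\sigma}^\sigma\hat f(\omega)\int_{\sigma<\abs\xi\le a\pi}\hat h_T(\xi)(\hat\phi-\hat\phi_0)(\xi)\e^{i\xi t}\sum_{\abs k\le n}\e^{ik(\omega-\xi)/a}\di\xi\di\omega .
\end{equation*}
Here $\abs{\xi-\omega}/(2a)\le(a\pi+\sigma)/(2a)<\pi$. So the inner sum has modulus at most $1/\abs{\sin((\xi-\omega)/(2a))}\le C/(\abs\xi-\sigma)$, and it suffices to show that
\begin{equation}\label{eq:dini}
  \int_{\sigma<\abs\xi\le a\pi}\frac{\abs{\hat\phi(\xi)-\hat\phi_0(\xi)}}{\abs\xi-\sigma}\di\xi<\infty .
\end{equation}
Hardy's inequality on the line \cite{HT} states that $\int_\sigma^\infty\abs{\hat q(\xi)}/(\xi-\sigma)\di\xi\le C\norm q_{L^1(\R)}$ if $q\in L^1(\R)$ and $\hat q$ vanishes on $(-\infty,\sigma]$. We apply it to $q=(\phi-\phi_0)*\gamma$, where $\gamma$ is a Schwartz function with $\hat\gamma=1$ on $[\sigma,a\pi]$ and $\hat\gamma=0$ on $(-\infty,0]$. This bounds the part of \eqref{eq:dini} with $\xi>0$. The other part follows by reflection.
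\end{IEEEproof}

\section{Discussion}

\subsection{Strong Divergence on Closed Subspaces}

The result of \cite{BMT17} on the Shannon sampling series also extends to all systems with a divergent approximation process. We use the method of perturbing a lacunary system, which is familiar from that line of work.

\begin{corollary}
Let $0<\sigma\le\pi$, and let $T$ be a stable LTI system with $\sup_N\norm{T_N}=\infty$. Then $\PW_\sigma^1$ has a closed subspace of infinite dimension in which every $f\ne0$ satisfies $\lim_{N\to\infty}\norm{T_Nf}_\infty=\infty$.
\end{corollary}

\begin{IEEEproof}
Let $\hat u_n(\xi)=\exp(i2^n\pi\xi/\sigma)$ on $[-\sigma,\sigma]$, and put $U\alpha=\sum_{n\ge1}\alpha_nu_n$ for $\alpha\in\ell^2(\N)$. Then $\norm{T_NU\alpha}_\infty\le\norm{U\alpha}_{\PW_\sigma^2}\le\norm\alpha_2$. The $L^1$- and $L^2$-norms of lacunary series are equivalent \cite[Ch.~V]{Z}, so $\norm{U\alpha}_{\PW_\sigma^1}\ge c\norm\alpha_2$ for some $c>0$.

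With $q_n=3-1/n$ and the functions from \eqref{eq:fq}, define
\begin{equation*}
  J\alpha=U\alpha+\frac{c}{2S_0}\sum_{n\ge1}\alpha_n2^{-n}f_{q_n}.
\end{equation*}
The operator $J$ is bounded and satisfies $\norm{J\alpha}_{\PW_\sigma^1}\ge\frac c2\norm\alpha_2$. So its range is closed and has infinite dimension. By \eqref{eq:fq}, the function $T_NJ\alpha$ differs from
\begin{equation*}
  \frac{c}{2S_0}\Biggl(\sum_{n\ge1}\alpha_n2^{-n}v_{q_n}(N)\Biggr)T_NF
\end{equation*}
by a term that is bounded uniformly in $N$. Let $l$ be the first index with $\alpha_l\ne0$. For $R_j\le N<R_{j+1}$, \eqref{eq:vq} shows that the sum has modulus at least
\begin{equation*}
  \abs{\alpha_l}2^{-l-1}q_l^{-j-2}-\norm\alpha_2\,q_{l+1}^{-j},
\end{equation*}
which exceeds $3^{-j}$ for large $j$. The assertion now follows from \eqref{eq:F4}.
\end{IEEEproof}

\subsection{Final Remarks and Open Problems}

For the peak value of $T_Nf$ on $\PW_\sigma^1$, the operator norms alone decide whether strong divergence occurs, just as they do for weak divergence. The proof depends on the shift invariance in \eqref{eq:seminorm}. Evaluation at a fixed time lacks this property, in agreement with the different pointwise behavior found in \cite{BM}.

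Two questions remain open. First, Corollary~\ref{co:test} is sharp for systems with logarithmically growing norms. For the class of all systems, condition (a) of Theorem~\ref{th:speed} is sufficient and the summability condition in (b) is necessary, but we have not determined the exact condition. Second, the inputs in Theorems~\ref{th:dichotomy} and \ref{th:speed} are complex valued, and these theorems concern the modulus of $T_Nf$. Real inputs and divergence in both directions, as in \eqref{eq:BM}, are obtained here only for real systems with a jump at the origin. It would be interesting to know for which other real systems they are possible.

\begin{thebibliography}{9}

\bibitem{BF}
H.~Boche and B.~Farrell, ``Strong divergence of reconstruction procedures for the Paley--Wiener space $\mathcal{PW}_\pi^1$ and the Hardy space $\mathcal H^1$,'' \emph{J. Approx. Theory}, vol.~183, 2014. arXiv:1404.4400.

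\bibitem{BM}
H.~Boche and U.~J. M\"onich, ``Strong divergence for system approximations,'' \emph{Probl. Inf. Transm.}, vol.~51, 2015. arXiv:1505.03057.

\bibitem{BM11}
H.~Boche and U.~J. M\"onich, ``Sampling of deterministic signals and systems,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~5, 2011.

\bibitem{BM10}
H.~Boche and U.~J. M\"onich, ``Sampling-type representations of signals and systems,'' \emph{Sampl. Theory Signal Image Process.}, vol.~9, 2010.

\bibitem{MV}
V.~M\"uller and J.~Vr\v sovsk\'y, ``Orbits of linear operators tending to infinity,'' \emph{Rocky Mountain J. Math.}, vol.~39, 2009.

\bibitem{BMT16}
H.~Boche, U.~J. M\"onich, and E.~Tampubolon, ``Strong divergence of approximation processes in Banach spaces,'' \emph{Sampl. Theory Signal Image Process.}, 2016.

\bibitem{BMT17}
H.~Boche, U.~J. M\"onich, and E.~Tampubolon, ``Spaceability and strong divergence of the Shannon sampling series and applications,'' \emph{J. Approx. Theory}, vol.~222, 2017.

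\bibitem{Z}
A.~Zygmund, \emph{Trigonometric Series}, 3rd ed., vol.~I. Cambridge University Press, 2002.

\bibitem{HT}
E.~Hille and J.~D. Tamarkin, ``On the absolute integrability of Fourier transforms,'' \emph{Fund. Math.}, vol.~25, 1935.

\end{thebibliography}

\end{document}
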